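# Why Mix Generators? The Cost of Complete Mode Coverage with Few Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

If a generative model can fit every reweighting of $n$ data points within total variation distance $\gamma$, then a mixture of $O(\log n)$ generators can cover every data point. We ask whether the mixture is needed at all. For existence it is not: whenever training depends continuously on the sample weights, some reweighting yields a *single* generator with the best coverage that any mixture can guarantee. What the mixture saves is computation. We show that finding a covering mixture of $T$ generators takes about $L^{n\gamma^T}$ training runs in the worst case, where $L$ is a sufficiently large Lipschitz constant for training. The upper and lower bounds on the exponent agree up to a factor polynomial in $T$. So each added generator multiplies the exponent by about $\gamma$, and boosting's $\log n/\log(1/\gamma)$ generators are asymptotically the fewest that can be found efficiently. In our hard instances one generator reproduces the data distribution exactly, yet any $T$ generators found within the budget all miss the same $\Omega(\gamma^T)$ fraction of the data.

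## 1 Introduction

A generator can be close to the data in a global statistical distance and still miss modes. Zhong, Mo, Xiao, Chen and Zheng [1] therefore proposed a local goal. A generator $G$ *$\psi$-covers* a target $P$ if

$$g(x)\ge \psi\, p(x)\quad\text{for every data point } x. \tag{1}$$

They assumed that every reweighting of the data can be fitted within total variation distance $\gamma$. From this they built a mixture of $O(\log n)$ generators satisfying (1), with a constant $\psi<1/8$.

One of their experiments suggests that mixing may be unnecessary. A single GAN failed to generate a minority class of 100 images among 60,000. They then enlarged that class to the share indicated by their algorithm's weights, and a single GAN did generate it. *Can reweighting alone always achieve complete mode coverage? If so, what is the mixture for?*

**Setting.** Let $\mathcal X=[n]$ be the dataset. A generator is a distribution on $\mathcal X\cup\{\bot\}$, where $\bot$ stands for every other output. A *trainer* $A$ maps each distribution $Q$ on $\mathcal X$ to a generator. Write $D_{\rm H}(Q,Q')=\|\sqrt q-\sqrt{q'}\|_2$ for the Hellinger distance. For $\gamma\in(0,1)$ and $L\ge1$, the trainer is

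- *$\gamma$-accurate* if $D_{\rm TV}(A(Q),Q)\le\gamma$ for all $Q$;
- *$L$-stable* if $D_{\rm H}(A(Q),A(Q'))\le L\,D_{\rm H}(Q,Q')$ for all $Q,Q'$.

In a *run*, an algorithm chooses $Q$ and learns all the probabilities of $A(Q)$. At the end it names at most $T$ distributions $Q_t$ and weights for mixing the generators $A(Q_t)$. The target $P$ is uniform unless stated otherwise.

Fix $0<\psi<1-\gamma$. Let $N(n,T,L)$ be the least number of runs with which a randomized algorithm achieves (1) with probability at least $1/2$, for every $\gamma$-accurate, $L$-stable trainer. Our main result is

$$\frac{n\gamma^T}{(2T)^{C}}\,\log L\;\le\;\log N(n,T,L)\;\le\;C\,n\gamma^T\log L. \tag{2}$$

It holds for a constant $C=C(\gamma,\psi)$ whenever $n\gamma^T\ge(2T)^C$ and $L\ge\max\{n,e^{CT^9}\}$. Theorems 2 and 3 also treat smaller $L$.

### 1.1 A Fixed-Point Analysis

The mixture in [1] comes from the minimax theorem. Replacing that theorem by Brouwer's removes the mixture.

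**Theorem 1.** *Let $A$ be continuous and $\gamma$-accurate, and let $P$ be any distribution on $\mathcal X$. There is a $Q$ with $\operatorname{supp}Q\subseteq\operatorname{supp}P$ such that $A(Q)$ $(1-\gamma)$-covers $P$. If $\operatorname{supp}A(Q)\subseteq\operatorname{supp}Q$ for every $Q$, then some $Q$ gives $A(Q)=P$.*

*Proof.* We use Nash's map [2]. For $Q$ supported in $\operatorname{supp}P$, put $G=A(Q)$ and define the deficit $e(x)=((1-\gamma)p(x)-g(x))_+$. The continuous map $q\mapsto(q+e)/(1+\|e\|_1)$ has a fixed point, and there $e=\|e\|_1q$. If $e\ne0$, every point of $\operatorname{supp}Q$ has a positive deficit, so $G(\operatorname{supp}Q)<1-\gamma$. This contradicts accuracy, so $e=0$.

The argument used only $G(\operatorname{supp}Q)\ge1-\gamma$. Under the support condition it therefore works with $0$ in place of $\gamma$. ∎

No mixture can guarantee more, as the trainer $A(Q)=(1-\gamma)Q+\gamma\delta_\bot$ shows. Continuity is a mild condition. With the random seed fixed, finitely many gradient steps on a smooth weighted loss give parameters that are continuous in the weights. Accuracy must then hold for that seed.

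**Takeaway.** One generator is enough, but the proof gives no way to find its weights. The rest of the paper contributes **i)** an algorithm that trades generators for training runs, and **ii)** a lower bound showing that this trade is essentially the best possible. The lower bound is the main technical result.

## 2 Related Work

Boosting has been applied to generative models through additive mixtures [1, 3] and multiplicative ones [4]. Training on the positive part of the residual, as our algorithm does in its first phase, is the reweighting of AdaGAN [3]. These methods keep one component per round, so they do not separate the size of the mixture from the work spent finding it. Arora et al. [5] fold a mixture into one larger network. The generator in Theorem 1 is an ordinary output of the given trainer.

Fixed-point and minimax arguments have produced single robust models before. Mansour, Mohri and Rostamizadeh [6] use Brouwer's theorem to balance the losses of source domains, and Theorem 1 follows the same idea. Related results concern optimal data mixtures [7] and gated generative experts [8].

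Classical lower bounds for boosting and for covering problems [9, 10] use random weak learners with no continuity requirement. For a continuous trainer a small solution always exists, so a lower bound has to hide it.

Fixed points were first hidden at the end of a long path by Hirsch, Papadimitriou and Vavasis [11]. Their bound was extended to randomized algorithms [12, 13] and their construction to Euclidean distance [14]. Our Lemma 1 is a variant, proved here in the form we need. Gao et al. [15] show that finding even three colors in a Sperner coloring is hard. Like us, they compose hard instances at a cost in precision that is exponential in the depth.

Hardness of approximate fixed points does not by itself give (2). We must force probabilities of exactly zero, force them at points common to any $T$ generators, and obtain the base $\gamma$. To our knowledge, no superpolynomial lower bound was known for finding a small covering mixture.

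## 3 Algorithm

**Overview.** The first $T-1$ generators shrink the set of uncovered points. The last is found by searching over the reweightings of that set, and Theorem 1 guarantees that the search succeeds.

> **Algorithm 1: Covering with at most $T$ generators**
>
> **Parameters:** $T\ge1$ and $\varepsilon\in(0,1)$.
>
> 1. Set $r=p$. Throughout, let $U=\{x:r(x)>\varepsilon/n\}$, and go to Step 4 as soon as $U$ is empty.
> 2. For $t=1,\dots,T-1$: set $\alpha_t=\|r\|_1$, train $G_t=A(r/\alpha_t)$, and update $r\leftarrow(r-\alpha_tg_t)_+$ on $\mathcal X$.
> 3. Set $\alpha_T=\|r\|_1/(1-\gamma)$ and $\nu=\varepsilon(1-\gamma)/(2Ln)$. Run $A$ on a Hellinger $\nu$-net of the distributions on $U$. Keep a generator $G_T$ with $\alpha_Tg_T\ge r-\varepsilon/n$ on $U$.
> 4. Output the mixture of the $G_t$ with weights proportional to the $\alpha_t$.

**Guarantee.** The following is proved in Appendix A.

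**Theorem 2.** *For every $\gamma$-accurate, $L$-stable trainer, the output of Algorithm 1 $(1-\gamma)(1-\varepsilon)$-covers $P$. The number of runs is at most*

$$T-1+\left(\frac{6Ln}{\varepsilon(1-\gamma)}\right)^{\lfloor n\gamma^{T-1}/\varepsilon\rfloor}.$$

## 4 Theoretical Analysis

We now show that the exhaustive search in Step 3 cannot be avoided.

### 4.1 Preliminaries

**Notation.** Constants, including those in $O(\cdot)$, depend only on $\gamma$. Unmarked norms are Euclidean. Fix $T\ge1$ and $\varepsilon\in(0,1/2]$. Let $W$ be standard normal, define $\tau$ by $\Pr[|W|\le\tau]=\gamma$, and set

$$\beta=(1-\varepsilon)\gamma,\qquad \sigma=\varepsilon\tau/3,\qquad \eta=\sigma e^{-\tau^2/2}/8.$$

Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ for $|t|\le\tau-2\sigma$ and $0$ for $|t|\ge\tau-\sigma$. We can arrange $|\varphi'|,|\varphi''|\le B$ with $1\le B=O(\varepsilon^{-2})$. On $[0,\tau]$ the function $t\mapsto\Pr[|W|\le t]$ is concave, with slope at least $\sqrt{2/\pi}\,e^{-\tau^2/2}$. Hence

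$$\Pr[|W|\le\tau-3\sigma]\ge\beta,\qquad \mathbb E\varphi(W)\le\gamma-5\eta. \tag{3}$$

For a large constant $C_1\ge1$, put

$$K=8T\beta^{-T},\qquad k=\lceil C_1T/\varepsilon^7\rceil,\qquad \zeta=\frac{\eta}{8B\sqrt{kK}}.$$

**Gaussian facts.** We use three published results.

- **(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $a>0$ with probability at most $e^{-a^2/(2\lambda^2)}$ [16].
- **(F2)** A standard Gaussian matrix with $n$ rows and at most $n$ columns has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ [17].
- **(F3)** For centered jointly Gaussian $W_1,\dots,W_T$, we have $\Pr[\max_t|W_t|\le a]\ge\prod_t\Pr[|W_t|\le a]$ (Šidák's inequality [18]).

### 4.2 A Stable Trainer That Hides Its Good Generators

We give each data point a Gaussian feature vector and let the trainer drop the points in a slab through the origin. By (F3), any $T$ such slabs share about $n\gamma^T$ points, however they are oriented. The difficulty is to choose a slab of $Q$-mass below $\gamma$ *continuously* in $Q$. Theorem 1 says that this plan must fail for some $Q$. We make those $Q$ hard to find.

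The first lemma does this for one linear constraint. It supplies a vector that has small inner product with the input and that appears always to have length one. All proofs are in Appendix B.

**Lemma 1.** *There is an absolute constant $\Lambda_0$ such that the following holds for $\Lambda\ge\Lambda_0$ and every multiple $s\ge6$ of three. There is a random $\Lambda$-Lipschitz map $R:\mathbb R^s\to\mathbb R^s$ with $\|R(y)\|\le1$ and $\langle R(y),y\rangle\le1$ for all $y$. Any algorithm that evaluates $R$ at most $\Lambda^{s/100}$ times sees only unit vectors, with probability at least $0.9$.*

The mass of a slab is not linear in its direction. The next lemma bounds it by $k$ terms, each of which is linear once the earlier ones are fixed. The proof uses Lindeberg's method of smoothing and telescoping.

**Lemma 2.** *If $C_1$ is large enough, there are $B$-Lipschitz functions $\theta_1,\dots,\theta_k:\mathbb R\to[-B,B]$ and a $1$-Lipschitz $\Psi:\mathbb R^k\to[0,\infty)$ with the following properties. For every $\xi\in\mathbb R^k$, writing $S_i=(\xi_1+\dots+\xi_i)/\sqrt k$,*

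$$\varphi(S_k)\le\gamma-4\eta+\sum_{i=1}^k\theta_i(S_{i-1})\frac{\xi_i}{\sqrt k}+4B\sqrt k\,\Psi(\xi),\qquad \|\xi\|\le2\sqrt k+\Psi(\xi). \tag{4}$$

*For standard Gaussian $\xi$, we have $\mathbb E\Psi(\xi)^2\le\zeta^2$.*

The third lemma transfers the Gaussian estimates to $n$ points. This is where the dimension $n\beta^T$ appears.

**Lemma 3.** *There is a constant $C_2$ such that, for every positive integer $s\le n\beta^T(\varepsilon/T)^{C_2}$, there are vectors $z_x=(z_x^1,\dots,z_x^k)\in(\mathbb R^s)^k$, $x\in\mathcal X$, with these properties.*

*(a) The matrix with rows $z_x$ has operator norm at most $3\sqrt n$.*

*(b) For all unit $v_1,\dots,v_k\in\mathbb R^s$, we have $\frac1n\sum_x\Psi(\langle z_x^1,v_1\rangle,\dots,\langle z_x^k,v_k\rangle)^2\le4\zeta^2$.*

*(c) For all unit $a_1,\dots,a_T\in\mathbb R^{ks}$, at least $n\beta^T/4$ points $x$ satisfy $\max_t|\langle z_x,a_t\rangle|\le\tau-2\sigma$.*

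**The trainer.** Fix such vectors and a map $R$ from Lemma 1. Given $Q$, first cap its heavy points:

$$\chi(x)=\min\{1,K/(nq(x))\},\qquad w(x)=\chi(x)q(x)=\min\{q(x),K/n\},$$

where $\chi(x)=1$ if $q(x)=0$. Starting from $S_0\equiv0$, compute for $i=1,\dots,k$

$$u_i=\sum_xw(x)\,\theta_i(S_{i-1}(x))\,z_x^i,\qquad v_i=R\!\left(\frac{\sqrt k\,u_i}{\eta}\right),\qquad S_i(x)=S_{i-1}(x)+\frac{\langle z_x^i,v_i\rangle}{\sqrt k}.$$

Mark the points to be dropped by $c(x)=\chi(x)\varphi(S_k(x))$, and let $\bar c=\sum_xq(x)c(x)$ be their mass. Define $A(Q)=G$ by $g(\bot)=0$ and

$$g(x)\propto q(x)\kappa(x)^2,\qquad \kappa(x)=\min\left\{1,\ \frac{\max\{1-c(x),\ \bar c-\gamma+2\eta\}}{\eta}\right\}. \tag{5}$$

The second entry of the maximum switches off the dropping when it would cost too much mass. Call $Q$ *regular* if $v_1,\dots,v_k$ are all unit vectors.

**Lemma 4.** *The trainer is $\gamma$-accurate, and $g\le q/(1-\gamma)$ always holds. If $Q_1,\dots,Q_T$ are regular, then at least $n\beta^T/8$ points have probability zero under all of $A(Q_1),\dots,A(Q_T)$.*

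**Lemma 5.** *The trainer is $(C_3\Lambda/\varepsilon^3)^{2k}$-stable for a constant $C_3$.*

By Lemma 1, irregular inputs are hard to find. Combining the lemmas gives the lower bound.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge1$, $\varepsilon\in(0,1/2]$ and $\beta=(1-\varepsilon)\gamma$, and suppose that*

$$L\ge e^{CT/\varepsilon^8},\qquad m:=n\beta^T(\varepsilon/T)^C\ge1.$$

*Then there is a random trainer that is always $\gamma$-accurate and $L$-stable, and that always has an input $Q$ with $A(Q)=P$, for which the following holds. If an algorithm makes at most $L^m$ runs and names $Q_1,\dots,Q_T$, then with probability at least $0.9$ there are at least $n\beta^T/8$ data points that none of $A(Q_1),\dots,A(Q_T)$ ever generates.*

### 4.3 Insights from the Analysis

**The trade-off.** Take $\varepsilon=1/(2T)$ in Theorem 3, so that $\beta^T\ge\gamma^T/2$. Take $\varepsilon=1-\psi/(1-\gamma)$ in Theorem 2. These give the two sides of (2). For fixed $T$, a stability constant independent of $n$ already forces $e^{\Omega(n)}$ runs.

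**A threshold for the mixture size.** Let $T^*=\log n/\log(1/\gamma)$. With $T^*+O(1)$ generators, Theorem 2 needs only one run per generator. Now fix $0<a<a'<1$ and allow only $\lfloor aT^*\rfloor$ generators. Theorem 3, with a small constant $\varepsilon$, gives trainers with $L=n^{O(1)}$ that require $\exp(n^{1-a'})$ runs for large $n$. This holds however small the desired $\psi>0$ is.

**Continuity is needed in Theorem 1.** Replace $R(y)$ by $-y/\|y\|$, with any unit vector at $y=0$. The proof of Lemma 4 does not use the Lipschitz property, and every input is now regular. So this discontinuous trainer has no covering mixture of $T$ generators at all.

**Other divergences.** The hard trainer satisfies $0\le g/q\le1/(1-\gamma)$. For convex $f$, this gives

$$D_f(G\,\|\,Q)=\sum_x q(x)f\!\left(\frac{g(x)}{q(x)}\right)\le\gamma f(0)+(1-\gamma)f\!\left(\frac1{1-\gamma}\right).$$

The lower bound therefore also applies to trainers with this accuracy in Jensen–Shannon, squared Hellinger or reverse Kullback–Leibler divergence.

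## 5 Conclusion

For a continuous trainer, complete mode coverage needs only one generator. A mixture helps because each component cuts the dimension of a fixed-point search by a factor of about $\gamma$, and no algorithm can use its components substantially better.

These are worst-case statements about black-box training. They do not rule out good weights being easy to find on particular datasets. Two questions remain open: whether the stability constant in Theorem 3 must grow with $T$, and what replaces (2) for maximum-likelihood training, where $f(0)=\infty$.

---

# Supplementary Document

## A Proof of Theorem 2

In round $t$ of Step 2, let $q_t=r/\alpha_t$. The new residual is $\alpha_t(q_t-g_t)_+$, whose mass is at most $\gamma\alpha_t$. So after $t$ rounds,

$$\|r\|_1\le\gamma^t,\qquad \sum_{j\le t}\alpha_jg_j\ge p-r.$$

If Step 3 is reached, then $|U|\le n\gamma^{T-1}/\varepsilon$. The vectors $\sqrt q$ lie on the unit sphere of $\mathbb R^U$, so there is a $\nu$-net of size at most $(3/\nu)^{|U|}$. This gives the stated number of runs.

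Apply Theorem 1 to the normalized restriction of $r$ to $U$. It gives a $Q^*$ on $U$ whose generator satisfies $\alpha_Tg^*\ge r$ on $U$. The generator of the nearest net point satisfies $|g(x)-g^*(x)|\le2L\nu$ for all $x$. Since $2L\nu\alpha_T\le\varepsilon/n$, the search succeeds.

Whether or not Step 3 is reached, the output satisfies $\sum_t\alpha_tg_t\ge p-\varepsilon/n=(1-\varepsilon)p$ on $\mathcal X$. Finally,

$$\sum_t\alpha_t\le\sum_{t=1}^{T-1}\gamma^{t-1}+\frac{\gamma^{T-1}}{1-\gamma}=\frac1{1-\gamma}.\qquad∎$$

## B Theoretical Analysis Details

### B.1 Proof of Lemma 1

Constants in this proof are absolute. Put $\delta=\Lambda^{-1/3}$, and take $\Lambda_0$ large enough that $\delta\le10^{-4}$.

**A random path.** Split $\mathbb R^s$ into three orthogonal blocks of dimension $s/3$, numbered $0,1,2$. Let $\mathcal C$ be a maximal $100\delta$-separated subset of the unit sphere of $\mathbb R^{s/3}$. A cap of chordal radius $a\le1$ has normalized area at most $a^{s/3-1}$, so

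$$|\mathcal C|\ge(100\delta)^{1-s/3}\ge\delta^{-s/12}=\Lambda^{s/36}.$$

For $e,e'\in\mathcal C$, $a\ge1/2$ and $a'\ge0$,

$$\|ae-a'e'\|\le7\delta\ \Longrightarrow\ a'>0\text{ and }e=e'. \tag{6}$$

Indeed, the hypothesis gives $|a-a'|\le7\delta$ and then $\|e-e'\|\le28\delta$.

Let $\ell=\lfloor\sqrt{|\mathcal C|}/10\rfloor$, which is at least $2\Lambda^{s/100}$ for large $\Lambda_0$. Draw $e_1,\dots,e_\ell$ independently, with $e_j$ uniform in the copy of $\mathcal C$ in block $j\bmod3$. Two of them coincide with probability at most $0.01$, and in that case we set $R\equiv0$. Otherwise define the $\sqrt2$-Lipschitz path

$$\Gamma(r)=\sum_{j=1}^{\ell}(1-|r-j|)_+\,e_j,\qquad 0\le r\le\ell,$$

and extend it by constants outside $[0,\ell]$. It starts at $0$ and stays in the unit ball. Any three consecutive vertices are orthogonal. So, with $e_{\ell+1}=0$,

$$\langle\Gamma(r),e_j+2e_{j+1}\rangle=r-j+1\qquad(1\le j\le\ell,\ r\in[0,\ell],\ |r-j|\le1). \tag{7}$$

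We claim that for $r,r'\in[0,\ell]$,

$$\|\Gamma(r)-\Gamma(r')\|\le7\delta\ \Longrightarrow\ |r-r'|\le16\delta. \tag{8}$$

This is clear if both are below $1/2$. Otherwise we may assume $|r-j|\le1/2$ for some $j\ge1$. Apply (6) to the components in block $j\bmod3$. Since the vertices are distinct, it gives $|r'-j|<1$. Then (7) gives $|r-r'|\le7\sqrt5\,\delta\le16\delta$.

**The map.** Let $d(y)=\operatorname{dist}(y,\Gamma)/\delta$. For $d(y)\le2$, define

$$\omega_y(r)=(3\delta-\|y-\Gamma(r)\|)_+,\qquad t(y)=\frac{\int_0^\ell r\,\omega_y(r)\,dr}{\int_0^\ell\omega_y(r)\,dr}.$$

Let $\Gamma(r_0)$, with $r_0\in[0,\ell]$, be a nearest point to $y$. Then $\omega_y\ge\delta/2$ on an interval of length $\delta/3$ next to $r_0$, so the denominator is at least $\delta^2/6$. By (8),

$$|t(y)-r_0|\le16\delta,\qquad\|y-\Gamma(t(y))\|\le25\delta.$$

Suppose also that $d(y')\le2$ and $\|y-y'\|\le\delta$. By (8), the supports of $\omega_y$ and $\omega_{y'}$ lie in one interval of length $16\delta$. Hence

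$$|t(y')-t(y)|=\frac{\left|\int(r-t(y))(\omega_{y'}-\omega_y)\,dr\right|}{\int\omega_{y'}\,dr}\le6\cdot16^2\,\|y-y'\|.$$

Writing $d=d(y)$ and $t=t(y)$, set

$$F(y)=\begin{cases}\Gamma(t+1-2d),&d\le1,\\(2-d)\,\Gamma(t-1),&1<d<2,\\0,&d\ge2.\end{cases}$$

This map is $O(1/\delta)$-Lipschitz, by three cases. For points more than $\delta$ apart, use $\|F\|\le1$. For closer points that both have $d\le2$, use the bound on $t$ and the formula $F=\min\{1,2-d\}\,\Gamma(t+1-2\min\{d,1\})$. If $d(y')>2$, use $\|F(y)\|\le(2-d(y))_+\le\|y-y'\|/\delta$.

Let $R(y)$ be the projection of $4(F(y)-y)/\delta$ onto the unit ball. It is $O(\delta^{-2})$-Lipschitz, hence $\Lambda$-Lipschitz for large $\Lambda_0$. If $\|y\|\le1$, then $\langle R(y),y\rangle\le1$. If $\|y\|>1$, then $\langle F(y)-y,y\rangle<0$, so the same bound holds.

**Where $R$ has unit length.** We show that $\|F(y)-y\|\ge\delta/4$, and so $\|R(y)\|=1$, unless $d<1/4$ and $t>\ell-1$.

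- If $d\ge1/4$ and $F(y)$ lies on the path, the bound is immediate. This covers $1/4\le d\le1$, $d\ge2$, and $1<d<2$ with $t\le1$.
- If $1<d<2$ and $t>1$, choose $1\le j<\ell$ with $t\in[j,j+1]$. By (7),
$$\langle\Gamma(t)-F(y),e_j+2e_{j+1}\rangle=1+(d-1)(t-j)\ge1.$$
So $\|F(y)-y\|\ge1/\sqrt5-25\delta\ge\delta/4$.
- If $d<1/4$ and $t\le\ell-1$, then $F(y)=\Gamma(r)$ with $r\le\ell$ and $r-r_0\ge1/2-16\delta>16\delta$. By (8), $\|F(y)-y\|\ge6\delta$.

**Queries.** Say that $y$ *hits* $j$ if its component in block $j\bmod3$ is within $3\delta$ of $ae_j$ for some $a\in[1/2,1]$. By (6), a fixed $y$ hits $j$ with probability at most $1/|\mathcal C|$.

Let $R_j$ be the map built in the same way from $e_1,\dots,e_j$ alone. Suppose that the vertices are distinct, that $0\le J\le\ell-2$, and that $y$ hits no index above $J$. Then every $r\in[0,\ell]$ with $\|y-\Gamma(r)\|\le3\delta$ is below $J+1/2$. Therefore $R(y)=R_{J+2}(y)$, and this is a unit vector.

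Fix the algorithm's random coins, and simulate it by answering its $i$-th query with $R_{2i}$, for $i\le\ell/2$. That query depends only on $e_1,\dots,e_{2i-2}$. So it hits an index above $2i-2$ with probability at most $\ell/|\mathcal C|$. By a union bound, with probability at least $0.98$ this never happens and the vertices are distinct. On that event, induction on $i$ shows that the simulation agrees with the real execution and that every answer is a unit vector. ∎

### B.2 Proof of Lemma 2

Let $\varphi_i(y)=\mathbb E\varphi(y+\sqrt{1-i/k}\,W)$ and $\theta_i=\varphi_i'$. Then $|\theta_i|,|\theta_i'|\le B$ and $\varphi_{i-1}(y)=\mathbb E\varphi_i(y+W/\sqrt k)$. Define

$$\rho(\xi)=\varphi(S_k)-\varphi_0(0)-\sum_i\theta_i(S_{i-1})\frac{\xi_i}{\sqrt k},\qquad \Omega=\{\xi:\|\xi\|\le2\sqrt k,\ \rho(\xi)\le\eta\}.$$

**The set $\Omega$ is likely.** Let $\xi$ be standard Gaussian, and put

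$$X_i=\varphi_i(S_i)-\varphi_i(S_{i-1})-\theta_i(S_{i-1})\frac{\xi_i}{\sqrt k},\qquad Y_i=\frac kB\big(X_i-\mathbb E[X_i\mid\xi_{<i}]\big).$$

Since $\mathbb E[X_i\mid\xi_{<i}]=\varphi_{i-1}(S_{i-1})-\varphi_i(S_{i-1})$, telescoping gives $\rho=\frac Bk\sum_iY_i$. Taylor's theorem gives $|X_i|\le B\xi_i^2/(2k)$, so $|Y_i|\le(\xi_i^2+1)/2$.

From $e^a\le1+a+a^2e^{|a|}$ we get $\mathbb E[e^{\lambda Y_i}\mid\xi_{<i}]\le e^{C_0\lambda^2}$ for $0\le\lambda\le1/2$, with an absolute constant $C_0\ge1$. Apply Markov's inequality with $\lambda=\eta/(2C_0B)$, and apply (F1) to $\|\xi\|$. This yields

$$\Pr[\xi\notin\Omega]\le e^{-k\eta^2/(4C_0B^2)}+e^{-k/2}\le2e^{-c_0C_1T/\varepsilon}$$

for a constant $c_0>0$ independent of $C_1$, because $B/\eta=O(\varepsilon^{-3})$. In particular, the compact set $\Omega$ is nonempty for large $C_1$.

**The function $\Psi$.** Let $\Psi(\xi)=\operatorname{dist}(\xi,\Omega)$. It vanishes on $\Omega$ and is at most $\|\xi\|+2\sqrt k$. By Cauchy–Schwarz,

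$$\mathbb E\Psi^2\le16k\Pr[\xi\notin\Omega]^{1/2}.$$

Since $\log(16k/\zeta^2)\le2\log C_1+O(T/\varepsilon)$, with an implied constant independent of $C_1$, the right side is at most $\zeta^2$ for large $C_1$.

For any $\xi,\xi'$, each partial sum $S_i$ changes by at most $\|\xi-\xi'\|$. Comparing the terms of $\rho$ gives

$$|\rho(\xi)-\rho(\xi')|\le B(2+\|\xi'\|)\,\|\xi-\xi'\|.$$

Take $\xi'$ to be a nearest point of $\Omega$. Then $\rho(\xi)\le\eta+4B\sqrt k\,\Psi(\xi)$ and $\|\xi\|\le2\sqrt k+\Psi(\xi)$. By (3), $\varphi_0(0)\le\gamma-5\eta$, and (4) follows. ∎

### B.3 Proof of Lemma 3

Draw the $z_x$ as independent standard Gaussian vectors, and let $Z$ be the matrix with these rows. Both $k$ and $\log(1/\zeta)$ are $(T/\varepsilon)^{O(1)}$, and $\zeta^{-2}\le\beta^{-T}(T/\varepsilon)^{O(1)}$. So for large $C_2$ the hypothesis implies

$$n\ge1000\,k^3s\,\zeta^{-2}\log(24\sqrt k/\zeta). \tag{9}$$

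By (F2), property (a) holds with probability at least $0.9$.

**A uniform estimate.** Fix $j\le k$ and a $1$-Lipschitz $\Phi:\mathbb R^j\to[0,\infty)$. For a $ks\times j$ matrix $V$ with unit columns, set

$$\widehat M(V)=\Big(\frac1n\sum_x\Phi(V^\top z_x)^2\Big)^{1/2},\qquad M(V)=\big(\mathbb E\widehat M(V)^2\big)^{1/2}.$$

As a function of $Z$, the quantity $\widehat M(V)$ is $\sqrt{k/n}$-Lipschitz in Frobenius norm. By (F1), its mean is within $\sqrt{k/n}\le\zeta/4$ of $M(V)$, and

$$\Pr\big[|\widehat M(V)-M(V)|>\zeta/2\big]\le2e^{-n\zeta^2/(32k)}.$$

The matrices $V$ have a Frobenius $\zeta/8$-net of size at most $(24\sqrt k/\zeta)^{k^2s}$. By (9), with probability at least $0.9$ the deviation is at most $\zeta/2$ on the whole net. As functions of $V$, $M$ is $1$-Lipschitz, and $\widehat M$ is $3$-Lipschitz when (a) holds. On these two events,

$$|\widehat M(V)-M(V)|\le\zeta\quad\text{for all }V. \tag{10}$$

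**Property (b).** Apply (10) to $\Phi=\Psi$, with $v_i$ placed in the $i$-th block. These columns are orthonormal, so $M(V)\le\zeta$ by Lemma 2.

**Property (c).** Apply (10) with $j=T$, columns $a_t$, and

$$\Phi(y)=\min\{\sigma,(\tau-2\sigma-\|y\|_\infty)_+\}.$$

By (F3) and (3), $M(V)\ge\sigma\beta^{T/2}\ge2\zeta$. Hence $\widehat M(V)^2\ge\sigma^2\beta^T/4$. Since $\Phi\le\sigma$, and $\Phi$ vanishes unless $\|y\|_\infty\le\tau-2\sigma$, property (c) follows.

The three events used hold together with probability at least $0.7$, so suitable vectors exist. ∎

### B.4 Proof of Lemma 4

**Accuracy.** If $\bar c\ge\gamma-\eta$, then $\kappa\equiv1$ and $G=Q$. Otherwise, note that $\kappa(x)<1$ forces $c(x)>1-\eta$. So $1-\kappa^2\le c+\eta$ everywhere, and

$$\sum_xq(x)(1-\kappa(x)^2)\le\bar c+\eta<\gamma.$$

The normalizing constant in (5) thus lies in $[1-\gamma,1]$. Hence $q\kappa^2\le g\le q/(1-\gamma)$, and $D_{\rm TV}(G,Q)=\sum_x(q-g)_+\le\gamma$.

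**Missed points.** Let $Q$ be regular, and put $\xi(x)=(\langle z_x^i,v_i\rangle)_{i\le k}$. Since $\sum_xw\le1$ and $w\le K/n$, Cauchy–Schwarz and Lemma 3(b) give $\sum_xw(x)\Psi(\xi(x))\le2\zeta\sqrt K$. Lemma 1 gives $\langle u_i,v_i\rangle\le\eta/\sqrt k$. Multiply the first inequality of (4) by $w(x)$ and sum over $x$:

$$\bar c\le\gamma-4\eta+\sum_i\frac{\langle u_i,v_i\rangle}{\sqrt k}+8B\zeta\sqrt{kK}\le\gamma-2\eta.$$

Also $S_k(x)=\langle z_x,a\rangle$ for the unit vector $a=(v_1,\dots,v_k)/\sqrt k$. By (5), $g(x)=0$ whenever $|\langle z_x,a\rangle|\le\tau-2\sigma$ and $q(x)\le K/n$.

For $T$ regular inputs, Lemma 3(c) provides at least $n\beta^T/4$ points in all $T$ slabs. At most $Tn/K=n\beta^T/8$ points have $q_t(x)>K/n$ for some $t$. The others are missed by every generator. ∎

### B.5 Proof of Lemma 5

Take inputs $Q,Q'$ and let $h=D_{\rm H}(Q,Q')$. Primes mark quantities computed from $Q'$. Since $\sqrt w=\min\{\sqrt q,\sqrt{K/n}\}$,

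$$\|w-w'\|\le2h\sqrt{K/n},\qquad\|w-w'\|_1\le\|q-q'\|_1\le2h.$$

**The scores.** Define

$$\mu_i=\max_{\|v\|=1}\sum_xw(x)\langle z_x^i,v\rangle^2,\qquad E_i=\Big(\sum_xw(x)\,(S_i(x)-S_i'(x))^2\Big)^{1/2}.$$

Apply the second inequality of (4) and Lemma 3(b) to the $k$ maximizing vectors. This gives $\sum_i\mu_i\le8k+8K\zeta^2\le9k$.

Next, write

$$u_i-u_i'=\sum_xw\,\big(\theta_i(S_{i-1})-\theta_i(S_{i-1}')\big)z_x^i+\sum_x(w-w')\,\theta_i(S_{i-1}')\,z_x^i.$$

The first sum has norm at most $B\sqrt{\mu_i}E_{i-1}$ by Cauchy–Schwarz. The second has norm at most $6B\sqrt K\,h$ by Lemma 3(a). With $J=\Lambda B/\eta\ge1$, we obtain

$$E_i\le E_{i-1}+\sqrt{\mu_i/k}\,\|v_i-v_i'\|\le(1+J\mu_i)E_{i-1}+6J\sqrt{\mu_iK}\,h.$$

Since $\sqrt{\mu_i}\le1+\mu_i$, the quantity $E_i+6\sqrt K\,h$ grows by a factor of at most $1+J+J\mu_i$ in step $i$. The arithmetic–geometric mean inequality and $E_0=0$ give

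$$E_k\le6\sqrt K\,(11J)^k\,h. \tag{11}$$

**The generator.** Put $b=\min\{\sqrt q,\sqrt{q'}\}$ pointwise. As a function of $\sqrt q$, the cap $\chi$ has slope at most $2/\sqrt q$ in absolute value. So $b|\chi-\chi'|\le2|\sqrt q-\sqrt{q'}|$. Also $b\chi\le\sqrt w$. Therefore

$$\|b(c-c')\|\le BE_k+2h,\qquad|\bar c-\bar c'|\le BE_k+2h.$$

The function $\kappa$ is $1/\eta$-Lipschitz in each of $c$ and $\bar c$, so

$$\|\sqrt q\,\kappa-\sqrt{q'}\,\kappa'\|\le h+\|b(\kappa-\kappa')\|\le h+\frac2\eta(BE_k+2h).$$

Both vectors on the left have norm at least $\sqrt{1-\gamma}$. Normalizing them gives $\sqrt g$ and $\sqrt{g'}$, and multiplies their distance by at most $2/\sqrt{1-\gamma}$. The lemma now follows from (11), $B/\eta=O(\varepsilon^{-3})$ and $\sqrt K=e^{O(T)}\le e^{O(k)}$. ∎

### B.6 Proof of Theorem 3

Set $\Lambda=L^{1/(4k)}$. Since $k\le2C_1T/\varepsilon^7$, we have $\log\Lambda\ge C/(8C_1\varepsilon)$. For large $C$, this gives $\Lambda\ge\max\{\Lambda_0,C_3/\varepsilon^3\}$.

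Let $s$ be the largest multiple of three not exceeding $n\beta^T(\varepsilon/T)^{C_2}=m(T/\varepsilon)^{C-C_2}$. Since $m\ge1$ and $T/\varepsilon\ge2$, a large $C$ ensures $s\ge800km$.

Build the trainer of Section 4.2 with these $s$ and $\Lambda$. It is $\gamma$-accurate by Lemma 4. It is $L$-stable by Lemma 5, because $(C_3\Lambda/\varepsilon^3)^{2k}\le\Lambda^{4k}=L$. It never generates outside $\operatorname{supp}Q$, so Theorem 1 gives an input with $A(Q)=P$.

Take an algorithm that makes at most $L^m$ runs, and append one run for each of its $T$ named distributions. Each run can be simulated with $k$ evaluations of $R$. Since $k(1+T)\le L$, the total number of evaluations is at most

$$k(L^m+T)\le L^{2m}=\Lambda^{8km}\le\Lambda^{s/100}.$$

By Lemma 1, with probability at least $0.9$ all of them return unit vectors. Then $Q_1,\dots,Q_T$ are regular, and Lemma 4 gives at least $n\beta^T/8$ points that all $T$ generators miss. ∎
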